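# Policy Gradient Methods with Short Input-Output Histories: Square-Root and Logarithmic Length Bounds for SISO Symmetric Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies policy gradient methods (PGMs) for linear quadratic Gaussian (LQG) control when the input-output history (IOH) is too short to reconstruct the state. The plant is single-input single-output (SISO), has no modes on the unit circle, and has a positive output spectrum. Controllers have no feedthrough. We first bound the optimality gap of every stationary IOH gain in terms of its cost and a conformal invariant of the open-loop plant. Next, we consider symmetric state matrices with spectrum in $[0,1-1/\tau]$. Up to a polynomial prefactor, the gap for history length $L$ is at most $\exp(-cL/\sqrt\tau)$, whatever the plant order. Explicit local minima show that this order of the exponent is sharp, although the Hankel singular values decay much faster. If the problem is also self-dual, with a collocated actuator and sensor and weights equal to the noise covariances, the bound improves to $\exp(-cL/\log\tau)$. Finally, an exact-gradient PGM with a cancellation step meets these bounds in the limit, from any stabilizing gain.

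## 1. Introduction

The policy gradient method (PGM) converges globally for state-feedback linear quadratic control [1]. Sadamoto and Hirai [2] carried this result over to dynamic output feedback by optimizing a gain on the input-output history (IOH). Their theory requires noise-free data and a history length $L$ that suffices to reconstruct the state. With one output, $L$ must therefore reach the plant order $n$. Two of their experiments go further. One succeeds with noise. The other improves the control of a symmetric 50-node SISO network with $L=5$ and $L=10$, which they attribute to the decay of its Hankel singular values. These observations raise a basic question for large systems: how much history does the PGM need?

Later work does not answer this question. Sadamoto and Tanaka [3] prove convergence to approximately stationary IOH gains for the LQG cost, without bounding their optimality gap. Fallah, Toso and Anderson [4] obtain a geometrically decaying truncation error, for gains confined to a subspace determined by the Kalman filter. For continuous-time state-space controllers, minimal full-order stationary points are optimal [5], and Zheng and Tang [6] recently showed that all full-order local minima are global. They also give a spurious local minimum of reduced order. The classical reduced-order stationarity equations [7] do not bound the gap.

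The closest results concern open-loop $H^2$ rational approximation. There, stationary points interpolate the target at the mirror images of their poles [8]. Their structure and asymptotic error are known for Markov functions [9,10] and for functions with finitely many branch points [11]. These error estimates fix the target and let the degree tend to infinity. We borrow the idea that stationarity forces zeros of an error function, as well as the treatment of common factors in [12]. What we need in addition is a closed-loop estimate that holds at finite $L$ and is uniform over plants.

We obtain such estimates for SISO plants under Assumption 1 below. The contributions are the following.

- We bound the gap of **every** stationary IOH gain by $\vartheta^{2L}$, times a plant constant and a cubic in the cost (Theorem 1). The number $\vartheta<1$ depends only on a domain where the open-loop plant is bounded. The controller need not be minimal or have a stability margin. A PGM with a cancellation step meets this bound asymptotically.

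- For symmetric state matrices with spectrum in $[0,1-1/\tau]$, a history of order $\sqrt\tau$ suffices, up to a logarithmic factor (Theorem 2).

- For the same class, the square root is necessary to rule out poor local minima (Theorem 3). They can exist even when a history of order $\log^2\tau$ represents a nearly optimal controller. Hence the decay of the Hankel singular values does not by itself give the required length.

- If the problem is also self-dual, the decay rate suggested by the Hankel singular values does hold at every stationary point (Theorem 4). The factor $\sqrt\tau$ is then replaced by $\log\tau$.

The results concern exact gradients, and no bound on the number of iterations is claimed.

*Organization:* Section 2 states the problem. Section 3 gives the PGM and the general bound. Section 4 treats network systems, and Section 5 concludes. The longer proofs are in the appendices.

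*Notation:* The open unit disc is $\mathbb D$, the unit circle is $\mathbb T$, and $q$ is the delay variable. Rational functions have real coefficients, and $f^*(q):=f(1/q)^\top$. The Frobenius and spectral norms are $|\cdot|$ and $\|\cdot\|_2$. We write $\langle f,g\rangle$ for the mean of $\operatorname{tr}(g^*f)$ over $\mathbb T$, and $\|f\|^2:=\langle f,f\rangle$. The closed span of $q,q^2,\dots$ is $H_0^2$, with orthogonal projection $\Pi_+$. The space of real polynomials of degree at most $m$ that vanish at $0$ is $\mathcal P_m$. The symbols $c_1,c_2$ denote positive absolute constants, which may change between statements. We use two standard facts.

- **(F1)** If $f$ is analytic on $\overline{\mathbb D}$, then $|f(q)|^2\le\|f\|^2/(1-|q|^2)$ on $\mathbb D$, and $\langle qf,q/(1-\lambda q)\rangle=f(\lambda)$ for $\lambda\in(-1,1)$.
- **(F2)** If a polynomial $p$ of degree at most $m$ has no zeros in $\overline{\mathbb D}$, then $b=q^mp^*/p$ is a Blaschke product of degree $m$, and $H_0^2\ominus bH_0^2=\mathcal P_m/p$.

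## 2. Problem Setup

Consider the SISO system
$$x(t+1)=Ax(t)+Bu(t)+w_x(t),\qquad y(t)=Cx(t)+w_y(t),\tag{1}$$
where $x\in\mathbb R^n$, and $w_x,w_y$ are independent white Gaussian noises with covariances $W\ge0$ and $V\ge0$. As in [2], the control law is
$$u(t)=Kv(t),\qquad v(t):=[u(t-L),\dots,u(t-1),\,y(t-L),\dots,y(t-1)]^\top .$$
For a stabilizing $K$ and a weight $Q\ge0$, the cost is
$$J(K):=\lim_{t\to\infty}\mathbb E\left[x^\top(t)Qx(t)+u^2(t)\right].$$
Let $J^\star$ be the infimum of $J$ over all lengths $L$ and all stabilizing gains. This is the optimal LQG cost over controllers of any order without feedthrough.

Put $X:=q(I-qA)^{-1}$, $G:=CXB$, and
$$P_{11}:=\begin{bmatrix}Q^{1/2}XW^{1/2}&0\\0&0\end{bmatrix},\quad P_{12}:=\begin{bmatrix}Q^{1/2}XB\\1\end{bmatrix},\quad P_{21}:=\begin{bmatrix}CXW^{1/2}&V^{1/2}\end{bmatrix}.$$
The following assumption is imposed throughout.

**Assumption 1.** $A$ has no eigenvalue on $\mathbb T$, and $|P_{21}|\ge1$ on $\mathbb T$.

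**Remark 1.** After rescaling $y$, the second condition holds whenever the output spectrum is positive, for example when $V>0$. For $V=0$, $J$ is also the total cost of the noise-free system with $\mathbb E[x(0)x^\top(0)]=W$ and zero initial history. It differs from the cost in [2], which starts after a random warm-up input.

### 2.1 Preliminary for Formulation

We identify $K=[a_L,\dots,a_1,b_L,\dots,b_1]$ with the pair
$$D:=1-\sum_{j=1}^La_jq^j,\qquad N:=\sum_{j=1}^Lb_jq^j .$$
The gain is stabilizing if and only if the polynomial $\det(I-qA)(D-GN)$ has no zeros in $\overline{\mathbb D}$. In that case,
$$J(K)=\|T_K\|^2,\qquad T_K:=P_{11}+P_{12}P_{21}\frac{N}{D-GN}.\tag{2}$$
A stabilizing $K$ with $\nabla J(K)=0$ is called *stationary*.

**Definition 1.** Let $\Omega$ be a bounded simply connected domain containing $\{|q|<r\}$, where $r>1$. The triple $(\Omega,r,\Lambda)$ is *admissible* if some rational function $M$ satisfies the following conditions.

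i) $M/\det(I-qA)$ has neither zeros nor poles in $\overline{\mathbb D}$, and $|M|\ge1$ on $\mathbb T$.

ii) With $T_D:=MP_{11}$ and $T_N:=M(P_{12}P_{21}-GP_{11})$,
$$|M|^2+|MG|^2\le\Lambda^2,\qquad |T_D|^2+|T_N|^2\le\Lambda^2\qquad\text{on }\Omega .$$

If $\det(I-qA)$ has no zeros in $\overline\Omega$, we can take $M=1$. In general, a large multiple of $\det(I-qA)$ works, because the entries of $P_{12}P_{21}-GP_{11}$ are, up to sign, minors of a transfer matrix with state matrix $A$. Thus admissible triples always exist, and unstable plants are covered.

Fix an admissible triple and define
$$\Delta:=M(D-GN),\qquad U:=M^2P_{12}P_{21},\qquad E_K:=\operatorname{tr}(U^*T_K).$$
Then $K$ is stabilizing exactly when $\Delta$ has no zeros in $\overline{\mathbb D}$. Moreover,
$$T_K=\frac{T_DD+T_NN}{\Delta},\qquad |U|=|MT_N+MG\,T_D|\le\Lambda^2\ \text{ on }\Omega .\tag{3}$$

**Lemma 1.** *For a stabilizing $K$, the following claims hold.*

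i) $J(K)-J^\star\le\|\Pi_+E_K\|^2$.

ii) *The derivative of $J$ in the direction $(\dot D,\dot N)\in\mathcal P_L\times\mathcal P_L$ is $2\langle(D\dot N-N\dot D)/\Delta^2,E_K\rangle$.*

iii) *On $\mathbb T$, $\ \Lambda^{-2}\le(|D|^2+|N|^2)/|\Delta|^2\le2\Lambda^2(1+|T_K|^2)$.*

*Proof.* See Appendix A. ∎

Claim i) is a quantitative form of the frequency-domain optimality condition in [6,13].

### 2.2 Formulation and Overview of Approach

**Problem 1.** Given $L$ and a stabilizing gain $K_0$, use values of $J$ and $\nabla J$ to make $J(K)-J^\star$ small. Determine how large $L$ must be for every stationary gain of bounded cost to be nearly optimal.

By Lemma 1, optimality follows from $\Pi_+E_K=0$, whereas stationarity imposes at most $2L$ conditions. The function $\Pi_+E_K$ has poles at the unknown closed-loop modes. We will remove these poles while keeping $L$ zeros. The result is analytic on a domain fixed by the open-loop plant, where the Schwarz lemma applies.

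## 3. Policy Gradient Method and its Convergence Analysis

### 3.1 Policy Gradient Method

The cost is not coercive, since $D$ and $N$ may approach a common zero on $\mathbb T$. We handle this by also testing gains from which nearly common factors have been removed.

Let $\delta_K$ be the polynomial of degree at most $L$, without zeros in $\mathbb D$, such that $\delta_K\delta_K^*=DD^*+NN^*$ and $\delta_K(0)>0$. For $t>1$, let $g$ be the product of $1-q/w$ over the zeros $w$ of $\delta_K$ with $|w|<t$. Define $K^{[t]}$ as the gain given by the Taylor polynomials of degree $L-\deg g$ of $D/g$ and $N/g$ at $0$. There are at most $L+1$ such gains, and computing them requires no model. If $K$ is stabilizing, it is one of them.

**Algorithm 1: PGM with cancellation**

**Initialization:** Choose $L$ and a stabilizing $K_0$. For $i=0,1,\dots$, do the following.

1. List the stabilizing gains $K'$ among $K_i^{[t]}$, $t>1$.
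2. For each $K'$, set $K''=K'-\alpha\nabla J(K')$. Here $\alpha\in\{1,\frac12,\frac14,\dots\}$ is the largest value for which $K''$ is stabilizing and $J(K'')\le J(K')-\frac\alpha2|\nabla J(K')|^2$.
3. Let $K_{i+1}$ be a gain $K''$ of least cost.

**Lemma 2.** *The sequence $J(K_i)$ is nonincreasing, and its limit is the cost of a stationary gain of length $L$.*

*Proof.* See Appendix B. ∎

### 3.2 Convergence Analysis

Put $\kappa:=r^2/(r^2-1)$. The next lemma is the main step of the analysis.

**Lemma 3.** *Let $K$ be stationary and write $J=J(K)$. There is a rational function $Y$ with $m_Y:=\sup_\Omega|Y|<\infty$ that vanishes at $L$ points $w_1,\dots,w_L\in\mathbb D$, counted with multiplicity, and satisfies*
$$J-J^\star\le\Lambda^2\|Y\|^2,\qquad m_Y\le2\kappa^{3/2}\Lambda^5(1+J)\left(1+\sqrt J+\|Y\|\right).\tag{4}$$
*Consequently, if $\|Y\|\le\eta\, m_Y$ for some $\eta\ge0$, then*
$$J-J^\star\le32\,\kappa^3\Lambda^{12}(1+J)^3\eta^2 .\tag{5}$$

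*Proof.* See Appendix C. ∎

Let $\phi$ map $\Omega$ conformally onto $\mathbb D$, and define
$$d_\Omega(q,w):=\left|\frac{\phi(q)-\phi(w)}{1-\overline{\phi(w)}\phi(q)}\right|,\qquad \vartheta:=\max_{q,w\in\overline{\mathbb D}}d_\Omega(q,w)<1 .$$

**Theorem 1.** *Under Assumption 1, let $(\Omega,r,\Lambda)$ be admissible. For every $L\ge1$, every stationary gain satisfies*
$$J(K)-J^\star\le32\,\kappa^3\Lambda^{12}\,(1+J(K))^3\,\vartheta^{2L}.$$
*For Algorithm 1, $\lim_iJ(K_i)-J^\star$ obeys the same bound with $J(K_0)$ on the right-hand side.*

*Proof.* Dividing $Y\circ\phi^{-1}$ by the Blaschke product with zeros $\phi(w_j)$ and using the maximum principle gives
$$|Y(q)|\le m_Y\prod_{j=1}^Ld_\Omega(q,w_j),\qquad q\in\Omega.\tag{6}$$
Hence (5) holds with $\eta=\vartheta^L$. Lemma 2 gives the last claim. ∎

The controller enters the bound only through its cost. In particular, the bound does not deteriorate as closed-loop poles approach $\mathbb T$ at bounded cost.

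## 4. History Length Analysis for Network Systems

### 4.1 Sufficient Length

**Assumption 2.** $A=A^\top$, and its spectrum lies in $[0,\rho]$, where $\rho=1-1/\tau$ and $\tau\ge2$.

This covers sampled stable diffusion on undirected graphs, with $\tau$ bounding the slowest time constant. The actuator and sensor may be placed anywhere. Define
$$\beta:=\max\{1,|B|,|C|,\|Q\|_2,V,\operatorname{tr}W\},\qquad \sigma(q):=\sqrt{1-\rho q}.$$

**Lemma 4.** *Under Assumption 2, there is an admissible triple with $M=1$, $\kappa\le3\tau$ and $\Lambda\le(\beta\tau)^{c_1}$ such that*
$$1-d_\Omega(q,w)^2\ge\frac1{64}\cdot\frac{\min(|\sigma(q)|,|\sigma(w)|)}{\max(|\sigma(q)|,|\sigma(w)|)},\qquad q,w\in\overline{\mathbb D}.\tag{7}$$

*Proof.* See Appendix D. ∎

**Theorem 2.** *Under Assumptions 1 and 2, every stationary gain of length $L$ satisfies*
$$J(K)-J^\star\le(\beta\tau)^{c_1}(1+J(K))^3\exp\left(-\frac{L}{91\sqrt\tau}\right).$$
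*For $\epsilon\in(0,1)$, Algorithm 1 started at $K_0=0$ gives $\lim_iJ(K_i)\le J^\star+\epsilon$ whenever $L\ge c_2\sqrt\tau\log(\beta\tau/\epsilon)$.*

*Proof.* On $\overline{\mathbb D}$ we have $\tau^{-1/2}\le|\sigma|\le\sqrt2$. Thus (7) gives $\vartheta^2\le1-1/(64\sqrt{2\tau})$. Apply Theorem 1, noting that $J(0)\le\beta^2\tau$. ∎

### 4.2 Necessary Length

Under Assumption 2, the $j$-th Hankel singular value of a system with a bounded number of inputs decays at least as fast as $\exp(-cj/\log\tau)$, up to a polynomial prefactor [14]. One might therefore hope to replace $\sqrt\tau$ by $\log\tau$ in Theorem 2. This fails even for nondegenerate local minima.

**Theorem 3.** *For every $\tau\ge4$ and $L\ge1$, there is a problem satisfying Assumptions 1 and 2, with $V=1$ and $\beta\le6$, for which both claims below hold.*

i) *$J$ has a local minimizer $K$ of length $L$ with positive definite Hessian, $J(K)\le51+\tau$, and*
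$$J(K)-J^\star\ge\tfrac18\exp(-36L/\sqrt\tau).$$

ii) *Some gain of the same length has gap at most $7\tau\,4^{-\lfloor L/\lceil\log_2\tau\rceil\rfloor}$.*

*Proof.* See Appendix E. ∎

Thus the exponent in Theorem 2 is sharp up to a constant factor. For large $\tau$ and $L=\lfloor\sqrt\tau/36\rfloor$, the local minimum has gap at least $1/(8e)$. The best gain of that length has a gap that vanishes faster than any power of $1/\tau$.

### 4.3 Self-Dual Problems

The logarithmic rate is recovered when estimation and control mirror each other.

**Assumption 3.** $B=C^\top$, $Q=W$, and $V=1$.

For a collocated network, this includes normalized LQG control, $Q=W=BB^\top$, and isotropic weights and noise, $Q=W=I$.

**Lemma 5.** *Under Assumptions 2 and 3, let $K$ be stationary with $J(K)>J^\star$. Then the following claims hold.*

i) *With $z=1/q$, the controller has the form*
$$\frac ND=-\sum_{j=1}^L\frac{\gamma_j}{z-\mu_j},\qquad\gamma_j>0,\quad\mu_j\in\mathbb R\text{ distinct}.$$

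ii) *The function $Y$ of Lemma 3, constructed with $M=1$, satisfies*
$$\left|\frac{d}{d\theta}\log|Y(e^{i\theta})|\right|\le\frac{10}{\sin\theta},\qquad0<\theta<\pi.\tag{8}$$

*Proof.* See Appendix F. ∎

By claim i), stationarity alone forces the controller to be negative feedback through a symmetric collocated system. Claim ii) says that the error cannot be tiny at one frequency and large at another, away from the endpoints. Its constant depends on neither $n$ nor $L$.

**Theorem 4.** *Under Assumptions 2 and 3, every stationary gain of length $L$ satisfies*
$$J(K)-J^\star\le(\beta\tau)^{c_1}(1+J(K))^3\exp\left(-\frac{c_2L}{\log\tau}\right).$$
*For $\epsilon\in(0,1)$, Algorithm 1 started at $K_0=0$ gives $\lim_iJ(K_i)\le J^\star+\epsilon$ once $L$ exceeds an absolute constant times $\log\tau\cdot\log(\beta\tau/\epsilon)$.*

*Proof.* See Appendix G. ∎

**Remark 2.** Consider a square grid of $n$ nodes with $A=I-\mathcal L/8$, where $\mathcal L$ is the Dirichlet Laplacian. Take $Q=W=I$ and $V=1$, and actuate and measure single nodes. Then $\tau=\Theta(n)$. Theorem 2 requires $L=O(\sqrt n\log(n/\epsilon))$ for any placement. If the two nodes coincide, Theorem 4 requires only $L=O(\log n\cdot\log(n/\epsilon))$.

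## 5. Conclusion

For SISO LQG control, we bounded the optimality gap of all stationary IOH gains without requiring state reconstruction. For symmetric networks with spectrum in $[0,1-1/\tau]$, the worst-case history length needed to exclude poor stationary points is $\sqrt\tau$, up to logarithmic factors. For self-dual problems it is polylogarithmic. The explanation by Hankel singular values proposed in [2] therefore predicts the right rate for self-dual problems, but not for the whole class. Iteration and sample complexity, multivariable plants, and collocated networks with unmatched weights remain open.

## Appendix A. Proof of Lemma 1

Let $K'$ be a stabilizing gain of any length. By (2),
$$T_{K'}-T_K=Uh,\qquad h:=\frac{DN'-ND'}{\Delta\Delta'}\in H_0^2 .$$
Since $|U|=|M|^2|P_{12}||P_{21}|\ge1$ on $\mathbb T$,
$$J(K')-J(K)=2\langle h,E_K\rangle+\|Uh\|^2\ge2\langle h,\Pi_+E_K\rangle+\|h\|^2\ge-\|\Pi_+E_K\|^2 .$$
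This proves i). Differentiating the equality at $K'=K$ proves ii).

The lower bound in iii) is the Cauchy–Schwarz inequality. The last row of $T_K$ is $P_{21}MN/\Delta$, so $|N/\Delta|\le|T_K|$ on $\mathbb T$. Also $D/\Delta=(1+MG\,N/\Delta)/M$. Since $1+|MG|^2\le\Lambda^2$ on $\mathbb T$, this gives $|D/\Delta|^2\le\Lambda^2(1+|T_K|^2)$. Adding the two estimates and using $\Lambda\ge1$ proves the upper bound. ∎

## Appendix B. Proof of Lemma 2

The gain $K_i$ is a candidate in Step 1, so $J(K_i)$ decreases to a limit $J_\infty$. Write $\delta_i=\delta_{K_i}$, and let $\Delta_i$ correspond to $K_i$. Lemma 1 iii) gives
$$\|\delta_i/\Delta_i\|^2\le2\Lambda^2(1+J(K_0)).\tag{9}$$
Since $\Delta_i(0)=M(0)$, the numbers $\delta_i(0)$ are bounded. They are at least $1$, by the maximum principle applied to $D_i/\delta_i$. As $\delta_i$ has no zeros in $\mathbb D$, we have $|\delta_i|\le2^L\delta_i(0)$ on $\mathbb T$. Hence the gains are bounded.

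Pass to a subsequence with $K_i\to(D,N)$ and $\delta_i\to\delta$, and let $\Delta=\lim\Delta_i$. By Hurwitz's theorem, neither $\delta$ nor $\Delta$ vanishes in $\mathbb D$. Let $g$, with $g(0)=1$, be the factor of $\delta$ formed by its zeros on $\mathbb T$. It divides $D$ and $N$, because $|D|^2+|N|^2=|\delta|^2$ on $\mathbb T$. Put $\bar K:=(D/g,N/g)$.

By (9) and Fatou's lemma, $(\delta/g)/(\Delta/g)$ is square integrable on $\mathbb T$. Its numerator has no zeros there, so neither has $\Delta/g$. Thus $\bar K$ is stabilizing. Since $T_{K_i}\to T_{\bar K}$ almost everywhere on $\mathbb T$, Fatou's lemma also gives $J(\bar K)\le J_\infty$.

Choose $t>1$ such that $\delta$ has no zeros in $1<|q|\le t$. Continuity of zeros gives $K_i^{[t]}\to\bar K$. These candidates are eventually stabilizing. Their accepted steps are at least some $\alpha_0>0$, because $\nabla J$ is Lipschitz near $\bar K$. Steps 2 and 3 now give
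$$J_\infty\le J(\bar K)-\tfrac{\alpha_0}2|\nabla J(\bar K)|^2 .$$
Therefore $\nabla J(\bar K)=0$ and $J(\bar K)=J_\infty$. ∎

## Appendix C. Proof of Lemma 3

**Step 1: stationarity.** Write $(D,N)=g\,(D_0,N_0)$ with $D_0,N_0$ coprime and $g(0)=1$. If $N=0$, this means $D_0=1$. Let $\nu:=\max(\deg D_0,\deg N_0)$ and $\Delta_0:=M(D_0-GN_0)$. Then $\deg g\le L-\nu$, and $g$ and $\Delta_0$ have no zeros in $\overline{\mathbb D}$.

The map $(\dot D,\dot N)\mapsto D_0\dot N-N_0\dot D$ sends $\mathcal P_L\times\mathcal P_L$ into $\mathcal P_{L+\nu}$. Its kernel is $\mathcal P_{L-\nu}\cdot(D_0,N_0)$, so it is onto by a dimension count. By Lemma 1 ii),
$$\left\langle \frac{p}{g\Delta_0^2},E_K\right\rangle=0\qquad\text{for all }p\in\mathcal P_{L+\nu}.\tag{10}$$

**Step 2: construction of $Y$.** By the Fejér–Riesz theorem, there is a polynomial $\delta$ of degree at most $\nu$, without zeros in $\overline{\mathbb D}$, such that $\delta\delta^*=D_0D_0^*+N_0N_0^*$. Define
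$$S:=\frac{\delta}{\Delta_0},\qquad\Psi:=(S^*)^2E_K,\qquad Y:=\frac{\Delta_0\,\Pi_+\Psi}{q^\nu\delta^*}.\tag{11}$$
The function $S$ has neither zeros nor poles in $\overline{\mathbb D}$. By Lemma 1 iii), $|S|\ge1/\Lambda$ on $\mathbb T$ and $\|S\|^2\le2\Lambda^2(1+J)$.

Condition (10) says that $\Pi_+\Psi$ is orthogonal to $\mathcal P_{L+\nu}/(g\delta^2)$. Since $\deg(g\delta^2)\le L+\nu$, fact (F2) shows that $\Pi_+\Psi$ is divisible in $\overline{\mathbb D}$ by
$$q^{L+\nu}(g\delta^2)^*=q^L(g\delta)^*\cdot q^\nu\delta^* .$$
Hence $Y$ is analytic on $\overline{\mathbb D}$. It vanishes at the $L$ zeros of the polynomial $q^L(g\delta)^*$, all of which lie in $\mathbb D$.

**Step 3: the gap.** Let $Z:=(\Psi-\Pi_+\Psi)/(S^*)^2$. This function is analytic on $|q|\ge1$, including infinity, so $\Pi_+Z=0$. On $\mathbb T$,
$$|E_K-Z|=\frac{|\Pi_+\Psi|}{|S|^2}=\frac{|Y|}{|S|}\le\Lambda|Y| .$$
Thus $\|\Pi_+E_K\|\le\Lambda\|Y\|$, and Lemma 1 i) gives the first inequality in (4). Using (3), we also obtain
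$$\|Z\|\le\Lambda^2\sqrt J+\Lambda\|Y\|.\tag{12}$$

**Step 4: continuation to $\Omega$.** Put $(\hat D,\hat N):=(D_0,N_0)/(q^\nu\delta^*)$. This pair is analytic on $|q|\ge1$, including infinity, and has norm one on $\mathbb T$. Hence $|\hat D|^2+|\hat N|^2\le1$ for $|q|\ge1$. Substituting $\Pi_+\Psi=(S^*)^2(E_K-Z)$ and (3) into (11) gives
$$Y=(S^*)^2\left[\operatorname{tr}\left(U^*(T_D\hat D+T_N\hat N)\right)-Z\,(M\hat D-MG\hat N)\right].$$
No term on the right has a pole in $\overline\Omega\cap\{|q|\ge1\}$. For $q\in\overline\Omega$ with $|q|\ge r$, fact (F1) gives $|S^*(q)|^2\le\kappa\|S\|^2$ and $|Z(q)|\le\sqrt\kappa\|Z\|$. Therefore
$$|Y(q)|\le2\kappa\Lambda^2(1+J)\left(\Lambda^3+\sqrt\kappa\,\Lambda\|Z\|\right).$$
The maximum principle extends this bound to $|q|\le r$. With (12), this proves the second inequality in (4).

**Step 5: absorption.** Let $a:=2\kappa^{3/2}\Lambda^5(1+J)$. If $a\eta\le1/2$, then (4) gives $\|Y\|\le2a\eta(1+\sqrt J)$. Hence $J-J^\star\le8\Lambda^2a^2\eta^2(1+J)$, which is (5). If $a\eta>1/2$, the right-hand side of (5) exceeds $J$, so (5) holds as well. ∎

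## Appendix D. Proof of Lemma 4

The function $\sigma$ maps $\mathbb C\setminus[1/\rho,\infty)$ conformally onto the right half-plane. Put $e_0:=1/(6\sqrt\tau)$. Let $\Omega$ be the preimage of the open disc with diameter $(e_0,1/e_0)$. Then $\psi:=(\sigma-e_0)/(1-e_0\sigma)$ maps $\Omega$ conformally onto the right half-plane, and
$$\operatorname{Re}\psi=\frac{(1+e_0^2)\operatorname{Re}\sigma-e_0(1+|\sigma|^2)}{|1-e_0\sigma|^2}.$$

Let $r=1+1/(2\tau)$. For $|q|<r$, we have $|\sigma|^2\le2$ and $(\operatorname{Re}\sigma)^2\ge\operatorname{Re}(\sigma^2)\ge1/(2\tau)>9e_0^2$. Thus $\operatorname{Re}\psi>0$, that is, $q\in\Omega$. Also $\kappa\le2\tau+1\le3\tau$.

For $|q|\le1$, we have $\operatorname{Re}\sigma\ge\max(6e_0,|\sigma|/\sqrt2)$ and $e_0|\sigma|\le1/6$. It follows that $\operatorname{Re}\psi\ge|\sigma|/4$ and $|\psi|\le2|\sigma|$. Now (7) follows from the half-plane identity
$$1-d_\Omega(q,w)^2=\frac{4\operatorname{Re}\psi(q)\operatorname{Re}\psi(w)}{|\psi(q)+\overline{\psi(w)}|^2}.$$

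Finally, let $q\in\Omega$, so that $\operatorname{Re}\sigma>e_0$, $|\sigma|<1/e_0$ and $|q|\le4e_0^{-2}$. Write an eigenvalue of $A$ as $\lambda=\mu\rho$ with $\mu\in[0,1]$. Then
$$1-\lambda q=1-\mu+\mu\sigma^2=(\sqrt{1-\mu}+i\sqrt\mu\,\sigma)(\sqrt{1-\mu}-i\sqrt\mu\,\sigma).$$
If $\mu\le e_0^2/4$, the modulus is at least $1/2$. Otherwise it is at least $\mu(\operatorname{Re}\sigma)^2\ge e_0^4/4$. As $A$ is symmetric, $\|X(q)\|_2\le16e_0^{-6}$ on $\Omega$. Hence $M=1$ is allowed, with $\Lambda\le(\beta\tau)^{c_1}$. ∎

## Appendix E. Proof of Theorem 3

**The plant.** Let $F=\sum_j\alpha_jq/(1-\lambda_jq)$, where $\lambda_j\in(0,\rho]$ and $\sum_j|\alpha_j|/\lambda_j^2\le5$. Choose $s_j,h_j$ with $s_jh_j=\alpha_j/\lambda_j^2$ and $|s_j|=|h_j|$. For a scalar white noise $w$ of unit variance, consider
$$x_a(t+1)=w(t),\qquad x_b(t+1)=u(t),\qquad x_j(t+1)=\lambda_jx_j(t)+s_jw(t).$$
Take $y=x_a+w_y$, $V=1$, and the stage cost $(x_b-\sum_jh_jx_j)^2+u^2$. Assumptions 1 and 2 hold, with $\beta\le6$.

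Here $G=0$, so $K$ is stabilizing exactly when $D$ has no zeros in $\overline{\mathbb D}$. The transfer function from $w$ to $\sum_jh_jx_j$ is $f_1q+f_2q^2+q^2F$, with $|f_1|,|f_2|\le5$. Writing $k=N/D$, we obtain
$$J=f_1^2+f_2^2+\|k-F\|^2+3\|k\|^2,\qquad J-J^\star=\tfrac14\|4k-F\|^2 .\tag{13}$$

**Choice of $F$.** Let $m=3L$ and $\ell=(\rho-\frac12)/2\in[\frac18,\frac14]$. For $0\le j\le m$, put $t_j=\rho-\ell+\ell\cos(j\pi/m)\in[\frac12,\rho]$. Let $\omega_j=(-1)^j/m$, halved for $j=0$ and $j=m$, so that $\sum_j|\omega_j|=1$. The partial fraction expansion of the Chebyshev node polynomial reads
$$\sum_{j=0}^m\frac{\omega_j}{\cosh s-\cos(j\pi/m)}=\frac1{\sinh s\,\sinh ms}.\tag{14}$$
Expanding at $\cosh s=\infty$ shows that $\sum_j\omega_jp(t_j)=0$ whenever $\deg p<m$.

For small distinct $\mu_1,\dots,\mu_L>0$, let $D_1=\prod_j(1-\mu_jq)$ and $F=F_1+F_2$, where
$$F_1:=\zeta\sum_{j=1}^L\frac{q}{1-\mu_jq},\qquad F_2:=\sum_{j=0}^m\frac{\omega_jD_1(t_j)^3\,q}{1-t_jq}.$$
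Choose $\zeta>0$ so small that $\zeta\sum_j\mu_j^{-2}\le1$ and $\|F_1\|\le1$. Then $\sum_j|\alpha_j|/\lambda_j^2\le5$, as required. By (F1), $F_2$ is orthogonal to $\mathcal P_{3L}/D_1^3$.

**Claim i).** Let $K=(D_1,N_1)$ with $N_1/D_1=F_1/4$. Along a line through $K$, the first two derivatives of $k$ are
$$\dot k=\frac{D_1\dot N-N_1\dot D}{D_1^2},\qquad\ddot k=-\frac{2\dot D\,\dot k}{D_1}.$$
Both lie in $\mathcal P_{3L}/D_1^3$. By (13), the first derivative of $J$ vanishes and the second equals $8\|\dot k\|^2$. This is positive in every nonzero direction, because $D_1,N_1$ are coprime and $\deg D_1=L$. The gap is $\|F_2\|^2/4$. Since $F_1\perp F_2$ and $\|F_2\|^2\le\tau$, (13) also gives $J(K)\le51+\tau$.

As the $\mu_j$ tend to zero, $F_2$ tends to $F_0:=\sum_j\omega_jq/(1-t_jq)$. Let $q_0=\tau/(\tau+1)$, and define $s>0$ by $\cosh s=1+2/(\tau\ell)$. Then $s\le6/\sqrt\tau$ and $\sinh s\le10/\sqrt\tau$. By (14),
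$$F_0(q_0)=\frac{1}{\ell\sinh s\,\sinh ms}\ge0.8\sqrt\tau\,e^{-18L/\sqrt\tau}.$$
Since $1-q_0^2\ge0.8/\tau$, fact (F1) gives $\|F_0\|^2\ge0.512\,e^{-36L/\sqrt\tau}$. For sufficiently small $\mu_j$, we thus have $\|F_2\|^2\ge\frac12e^{-36L/\sqrt\tau}$, which proves i).

**Claim ii).** Let $l=\lceil\log_2\tau\rceil$. Let $b$ be the Blaschke product with zeros $1-2^{-j}$, $0\le j<l$, each of multiplicity $\lfloor L/l\rfloor$. On $[1-2^{-j},1-2^{-j-1}]$, the $j$-th factor has modulus at most $1/2$. Hence $|b|\le2^{-\lfloor L/l\rfloor}$ on $[0,\rho]$.

By (F1), the projection of $q/(1-\lambda q)$ onto $bH_0^2$ has norm $|b(\lambda)|/\sqrt{1-\lambda^2}$. Let $4k$ be the projection of $F$ onto $H_0^2\ominus bH_0^2$. By (F2), $k$ is realized by a stabilizing gain of length $L$. It satisfies $\|4k-F\|\le5\sqrt\tau\,2^{-\lfloor L/l\rfloor}$, and (13) proves ii). ∎

The local minimum is nondegenerate, so it persists under small perturbations of the plant. In particular, $G=0$ is only a convenience.

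## Appendix F. Proof of Lemma 5

We use the notation of Appendix C, with $M=1$ and $z=1/q$.

**Step 1: a symmetric realization.** Let $(A_k,B_k,C_k)$ be a minimal realization of the controller $k:=N/D$. Its order is $\nu$. The transposed triple realizes the same scalar function. By uniqueness of minimal realizations, there is a symmetric invertible $\Sigma_k$ with $\Sigma_kA_k=A_k^\top\Sigma_k$ and $\Sigma_kB_k=C_k^\top$. Put
$$\mathcal A:=\begin{bmatrix}A&BC_k\\B_kB^\top&A_k\end{bmatrix},\qquad\mathcal B:=\begin{bmatrix}Q^{1/2}&0\\0&B_k\end{bmatrix},\qquad\Sigma:=\begin{bmatrix}I&0\\0&\Sigma_k\end{bmatrix}.$$
The matrix $\mathcal A$ is Schur, and it is self-adjoint for the form $[x,x']:=x^\top\Sigma x'$. By Assumption 3,
$$T_K=\mathcal B^\top\Sigma(zI-\mathcal A)^{-1}\mathcal B,\qquad P_{21}=P_{12}^\top .$$

The vector function $\omega:=P_{12}/(\sqrt g\,\Delta_0)$ is analytic on $\overline{\mathbb D}$ with real Taylor coefficients. We have
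$$\Psi_0(q):=\frac{E_K(q)}{(g\Delta_0^2)^*(q)}=\omega(z)^\top\mathcal B^\top\Sigma(zI-\mathcal A)^{-1}\mathcal B\,\omega(z).$$
Let $b:=\sum_i\omega_i(\mathcal A)\mathcal B_i$, where $\mathcal B_i$ is the $i$-th column of $\mathcal B$. By Cauchy's formula and self-adjointness, the coefficient of $q^{j+1}$ in $\Psi_0$ is $m_j:=[\mathcal A^jb,b]$ for $j\ge0$. By (10), $m_j=0$ for $j<L+\nu$. Since $\Psi=(g\delta^2)^*\Psi_0$ and $\deg(g\delta^2)\le L+\nu$, it follows that
$$\Pi_+\Psi=(g\delta^2)^*\,\Pi_+\Psi_0=(g\delta^2)^*\,[(zI-\mathcal A)^{-1}b,b].\tag{15}$$

**Step 2: proof of i).** Since $J>J^\star$, we have $Y\ne0$. Thus there is a first index $j_0\ge L+\nu$ with $m_{j_0}\ne0$. The Gram matrix $(m_{i+j})_{0\le i,j\le j_0}$ of $b,\dots,\mathcal A^{j_0}b$ is anti-triangular and nonsingular. It has a zero leading block of size $\lfloor(j_0+1)/2\rfloor$, and hence at least that many negative eigenvalues.

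However, $\Sigma$ has at most $\nu\le L$ negative eigenvalues. This forces
$$\nu=L,\qquad j_0=2L,\qquad\Sigma_k<0,\qquad g=1 .$$
Change the controller coordinates so that $\Sigma_k=-I$. Then $A_k$ is symmetric and $C_k=-B_k^\top$. Together with minimality, this proves i).

**Step 3: a formula for $|Y|$.** Let $\mathcal K_j:=\operatorname{span}\{b,\dots,\mathcal A^{j-1}b\}$. The form is nondegenerate on $\mathcal K_{2L+1}$ and has all $L$ of its negative squares there. It is therefore positive definite on the complement $\mathcal N$ of $\mathcal K_{2L+1}$ that is orthogonal with respect to $[\cdot,\cdot]$. The compression $H$ of $\mathcal A$ to $\mathcal N$ is self-adjoint, so its eigenvalues are real. If $\mathcal N=\{0\}$, we read $\det(zI-H)$ as $1$.

We claim that
$$\det(zI-\mathcal A)\,[(zI-\mathcal A)^{-1}b,b]=\det\begin{bmatrix}zI-\mathcal A&-b\\b^\top\Sigma&0\end{bmatrix}=\pm m_{2L}\det(zI-H).\tag{16}$$
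For the second equality, use the basis $b,\dots,\mathcal A^{2L}b$ followed by a basis of $\mathcal N$. The last column has a single nonzero entry, in the row of $b$. The last row has the single nonzero entry $m_{2L}$, in the column of $\mathcal A^{2L}b$. Expanding along both leaves a block triangular matrix. One diagonal block is triangular with diagonal entries $-1$, and the other is $zI-H$.

On $\mathbb T$ we have
$$|\Delta_0|=\left|\frac{\det(zI-\mathcal A)}{\det(zI-A)}\right|,\qquad|\delta|=|\det(zI-A_k)|\sqrt{1+|k|^2}.$$
Combining these with (11), (15) and (16) gives
$$|Y|=|m_{2L}|\,|h(z)|\sqrt{1+|k|^2},\qquad h(z):=\frac{\det(zI-H)\det(zI-A_k)}{\det(zI-A)}.\tag{17}$$

**Step 4: counting eigenvalues.** Let $t\in\mathbb R$ lie outside the spectra of $A$, $A_k$ and $H$. Let $n_A,n_k,n_H$ count their eigenvalues below $t$. We compute the number $\iota$ of negative squares of the form $[(\mathcal A-tI)x,x]$ in two ways.

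First, its matrix is $\operatorname{diag}(A-tI,\,tI-A_k)$ plus a matrix with at most one positive and one negative eigenvalue. Hence $|\iota-(n_A+L-n_k)|\le1$.

Second, restrict the form to the hyperplane $\mathcal K_{2L}\oplus\mathcal N$. The two summands are orthogonal for it, because $(\mathcal A-tI)\mathcal K_{2L}\subset\mathcal K_{2L+1}$. On $\mathcal K_{2L}$, its matrix $(m_{i+j+1}-tm_{i+j})_{0\le i,j<2L}$ is nonsingular and anti-triangular, so it has $L$ negative eigenvalues. On $\mathcal N$, it has $n_H$ negative squares. Hence $\iota-(L+n_H)\in\{0,1\}$.

It follows that $\xi(t):=n_H+n_k-n_A$ satisfies $|\xi(t)|\le2$.

**Step 5: proof of ii).** For nonreal $z$, integration by parts gives
$$\left|\frac{h'(z)}{h(z)}\right|=\left|\int_{\mathbb R}\frac{d\xi(t)}{z-t}\right|=\left|\int_{\mathbb R}\frac{\xi(t)\,dt}{(z-t)^2}\right|\le\frac{2\pi}{|\operatorname{Im}z|}.$$
By i), the zeros of $k$, as a function of $z$, are real and interlace its poles. The same argument therefore gives $|k'/k|\le\pi/|\operatorname{Im}z|$. By (17), the left-hand side of (8) is at most $3\pi/\sin\theta$. ∎

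## Appendix G. Proof of Theorem 4

We may assume $J(K)>J^\star$. Use the domain of Lemma 4 and the function $Y$ of Lemma 3.

First, we find one frequency at which $Y$ is small. The numbers $|\sigma(w_j)|$ lie in $[\tau^{-1/2},\sqrt2]$. Cover this range by $O(\log\tau)$ intervals whose endpoints have ratio at most $2$. One interval contains at least $L/O(\log\tau)$ of these numbers.

As $\theta$ runs over $[1/\tau,\pi/2]$, the function $|\sigma(e^{i\theta})|$ takes every value in $[\sqrt{2/\tau},1]$. Hence, for some $\theta_0\in[1/\tau,\pi/2]$, the value $|\sigma(e^{i\theta_0})|$ is within a factor $3$ of all the numbers in that interval. For the corresponding zeros, (7) gives $d_\Omega(e^{i\theta_0},w_j)^2\le1-1/192$. By (6),
$$|Y(e^{i\theta_0})|\le\eta_0m_Y,\qquad\eta_0:=\exp(-c_2L/\log\tau).$$

Next, we transfer this bound to other frequencies. Put $s:=4\tau\eta_0^{1/11}$, and suppose that $s<1$. For $\theta\in[s,\pi-s]$, we have $\tan(\theta/2)\in[s/2,2/s]$, while $\tan(\theta_0/2)\in[1/(2\tau),1]$. Since $\log\tan(\theta/2)$ is a primitive of $1/\sin\theta$, integrating (8) gives
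$$|Y(e^{i\theta})|\le(4\tau/s)^{10}\eta_0m_Y=\eta_0^{1/11}m_Y .$$
The function $|Y(e^{i\theta})|$ is even in $\theta$. The remaining arcs have normalized measure at most $s$, and $|Y|\le m_Y$ on them. Therefore
$$\|Y\|^2\le\left(s+\eta_0^{2/11}\right)m_Y^2\le5\tau\,\eta_0^{1/11}m_Y^2 .$$
This also holds trivially if $s\ge1$.

Applying (5) with $\eta^2=5\tau\eta_0^{1/11}$ and using Lemma 4 proves the bound. The claim about Algorithm 1 follows from Lemma 2 and $J(0)\le\beta^2\tau$. ∎
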